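# Minimizing the Maximum Eigenvalue of the Laplacian: The Exact Dimension Bound on Every Surface

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the maximum Laplacian eigenvalue of a graph over its edge weights is dual to a realization problem, in which the nodes are drawn to the origin and the edges act as struts. We determine how many dimensions this problem requires for graphs on surfaces. If a connected graph is cellularly embedded in a closed surface of Euler genus $\gamma$ with $k$ faces of odd length, then some optimal realization has dimension at most $\gamma+k/2+1$. There are two exceptions: for $k=0$ on the projective plane and on the torus the bound is larger by one. The bound is attained for every surface and every even $k\ge0$, already with unit node weights and edge lengths. We also prove a smooth counterpart. On a closed orientable surface of genus $h\ge2$ with a fixed-point-free isometric involution, the largest possible multiplicity of the lowest antisymmetric eigenvalue of an invariant Schrödinger operator is $h+2$.

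**Keywords:** spectral graph theory, semidefinite programming, graph realization, signed graphs, surfaces, eigenvalue multiplicity

**MSC 2020:** 05C50; 05C10, 05C22, 90C22, 58J50

## 1 Introduction

Consider a simple graph $G=(N,E)$ on $N=\{1,\dots,n\}$ with at least one edge. For $c\in\mathbb R^E_+$ let $L_c$ be its weighted Laplacian, so that $x^\top L_cx=\sum_{ij\in E}c_{ij}(x_i-x_j)^2$. Göring, Helmberg and Reiss [7] investigated

$$\min\Big\{\lambda_{\max}(L_c):\ c\in\mathbb R_+^E,\ \sum_{e\in E}c_e=|E|\Big\}\tag{1}$$

by means of the realization problem

$$\begin{array}{rl}\text{minimize}&\sum_{i\in N}s_i\|v_i\|^2\\ \text{subject to}&\|v_i-v_j\|\ge l_{ij}\quad\text{for }ij\in E,\\ &v_i\in\mathbb R^n\quad\text{for }i\in N,\end{array}\tag{2}$$

with data $s>0$ and $l>0$. For $s=\mathbf 1$ and $l=\mathbf 1$ this is the scaled dual of (1), and the coordinates of an optimal realization lie in the eigenspace of the optimized eigenvalue.

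They showed that tree-width plus one dimensions always suffice and that bipartite graphs need only one. They also observed that the required dimension is not minor monotone, which made it look unpromising as a graph parameter. Their two bounds are far apart on very similar graphs. For a large square grid with a single diagonal added, the second no longer applies and the first is of order $\sqrt n$.

Small dimensions have since been understood in terms of signed graphs. Arav, Hall, Li and van der Holst [1] characterized when a signed version of Colin de Verdière's parameter $\nu$ from [3] is at most two. Plane graphs with two odd faces are one of their basic classes. Tanigawa [11] proved that signed matrix completion problems have solutions of rank at most three if an odd $K_4$ is excluded as a minor, and of rank at most two if a doubled triangle is excluded as well.

There are related bounds in spectral geometry. For plane domains with $q\ge3$ holes, each carrying half a magnetic flux quantum, Helffer, M. and T. Hoffmann-Ostenhof and Owen [8] bounded the ground state multiplicity by $q$ or $q-1$, according to parity. Sévennec [10] bounded the multiplicity of the second Schrödinger eigenvalue on a closed surface with $\chi<0$ by $5-\chi$.

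We show that the dimension in (2) obeys an exact law on every surface once the odd faces are counted. For a closed connected surface $\Sigma$ of Euler genus $\gamma=2-\chi(\Sigma)$ and an even number $k\ge0$ put

$$m(\Sigma,k):=\begin{cases}\gamma+2&\text{if $k=0$ and $\Sigma$ is the projective plane or the torus,}\\ \gamma+k/2+1&\text{otherwise.}\end{cases}$$

Every connected graph cellularly embedded in $\Sigma$ with $k$ odd faces has an optimal realization of dimension at most $m(\Sigma,k)$ (Theorem 5). For all $\Sigma$ and $k$, some such graph requires this dimension in the dual of the original problem (1) (Theorem 6). The same tools give an exact multiplicity bound on closed orientable surfaces of genus at least two with a free involution (Theorem 15).

The upper bound follows Sévennec's idea of sorting eigenfunctions by an Euler characteristic and applying the Borsuk–Ulam theorem. On nonorientable surfaces without odd faces this alone can lose one dimension, which we recover by treating the two lowest levels together. The extremal graphs come from a discrete Cauchy–Riemann equation, whose odd faces we exchange for crosscaps and handles.

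Section 2 provides a certificate for high dimension, and Section 3 relates graphs to functions on a double cover. The main results are stated in Section 4 and proved in Sections 5 to 7. Section 8 treats Schrödinger operators.

We write $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$, and $A\succeq B$ if $A-B$ is positive semidefinite. The dimension of a realization is that of its linear hull. The word *embedding* is reserved for cellular embeddings in closed connected surfaces, so all faces are open discs. The length of a face is that of its boundary walk. The number of odd faces is always even.

## 2 Signed graphs and stresses

A *signed graph* $H$ is a connected loopless multigraph with edge signs $\sigma_e=\pm1$. An edge, a closed walk or a face is *odd* if the product of its signs is $-1$, and *even* otherwise. In an ordinary graph all edges are considered odd.

**Definition 1** *A* stress *on $H$ is a quadratic form*

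$$Q(x)=\sum_i\mu_ix_i^2+2\sum_{e=ij}\mu_ex_ix_j=x^\top Mx$$

*with $\sigma_e\mu_e<0$ for all edges $e$. It is* rigid *if*

(a) *$M\succeq0$;*

(b) *the only symmetric matrix $Y$ with $MY=0$ that vanishes on the diagonal and on all edges is $Y=0$;*

(c) *for each edge $e=ij$ the functionals $x_i$ and $\sigma_ex_j$ on $\ker M$ are nonzero and are not negative multiples of each other.*

Condition (b) is the Strong Arnold Property [1, 3].

Given a rigid stress of nullity $d$, let $u_i\in\mathbb R^d$ be the rows of a matrix whose columns form a basis of $\ker M$. Rescaling the variables by positive factors, we may assume $\|u_i\|=1$. For any family $u'$ of unit vectors let $\theta_e(u')\in[0,\pi]$ be the angle between $u_i'$ and $\sigma_eu_j'$. By (c), $\theta_e:=\theta_e(u)<\pi$. Hence

$$\beta_e:=|\mu_e|\frac{\sin\theta_e}{\theta_e}>0,$$

where the quotient is read as $1$ for $\theta_e=0$. The next lemma is a variant of Connelly's stress argument [4].

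**Lemma 2** *If unit vectors $u_i'$ satisfy $\sum_e\beta_e\theta_e(u')^2\le\sum_e\beta_e\theta_e^2$, then $u'$ and $u$ have the same Gram matrix.*

**Proof.** Call the Gram matrices $X'$ and $X$. The function $\arccos^2$ has derivative $-2\theta/\sin\theta$ at $\cos\theta$, so it is strictly convex. Its tangent inequality yields

$$0\ge\sum_e\beta_e\big(\theta_e(u')^2-\theta_e^2\big)\ge2\sum_{e=ij}\mu_e(X'_{ij}-X_{ij})=\langle M,X'-X\rangle=\langle M,X'\rangle\ge0.$$

Thus $MX'=0$, and strict convexity gives $X'_{ij}=X_{ij}$ on all edges. Now apply (b) to $X'-X$. ∎

## 3 Basic properties of the double cover

Let $H$ be embedded in $\Sigma$ and contain an odd cycle. Remove a small open disc from each odd face and call the remaining surface $S$. The parity of closed walks defines a homomorphism $\pi_1(S)\to\mathbb Z_2$. This gives a connected double cover $p:\tilde S\to S$, which is nontrivial over each boundary circle. Let $\tau$ be its involution. A function $f$ on $\tilde S$ is *odd* if $f\circ\tau=-f$. We fix a smooth metric on $S$ and regard $\tau$-invariant integrands as functions on $S$.

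Thicken the nodes to disjoint smooth closed discs $D_i$. Thicken the edges to disjoint bands $R_e$, attached transversally to the discs. There are lifts $\tilde D_i$ such that the lift of the band of $e=ij$ starting in $\tilde D_i$ ends in $\tilde D_j$ if $e$ is even and in $\tau\tilde D_j$ if $e$ is odd.

Let $\mathcal H_x$ be the set of odd functions in $H^1(\tilde S)$ that equal $x_i$ on $\tilde D_i$ for all $i$. For a smooth function $a>0$ on $S$ define a symmetric matrix $\Lambda_a$ by

$$x^\top\Lambda_ax=\min_{f\in\mathcal H_x}\int_Sa|\nabla f|^2 .$$

The minimizer $f_x$ is unique and linear in $x$. Outside the discs it solves $\operatorname{div}(a\nabla f)=0$ and is smooth up to the boundary, so it is Lipschitz.

**Observation 3** *There are constants $\kappa_e>0$ and a linear map $x\mapsto Ux\in\mathcal H_x$ such that, for each edge $e=ij$,*

$$\kappa_e\int_{R_e}|\nabla f|^2\ge(x_i-\sigma_ex_j)^2\qquad\text{for all }f\in\mathcal H_x,$$

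*with equality for $f=Ux$. For each $\eta>0$ there are smooth functions $a_e>0$ on $S$ with $a_e\ge\kappa_e$ on $R_e$ and*

$$\int_Sa_e|\nabla Ux|^2\le(x_i-\sigma_ex_j)^2+\eta\|x\|^2\qquad\text{for all }x.$$

**Proof.** Let $1/\kappa_e$ be the least energy of a function on $R_e$ with values $0$ and $1$ on the two attaching arcs. Use the corresponding minimizers on the lifted bands and constants on the lifted discs. Their union is a Lipschitz domain, so we can extend to $H^1(\tilde S)$ by a linear operator. Take the odd part to obtain $Ux$. The second assertion follows by dominated convergence, approximating $\kappa_e1_{R_e}$ from above. ∎

The next lemma is Courant's argument, compare [8, Lemma 4.4].

**Lemma 4** *If $M=\Lambda_a-\operatorname{Diag}(y)\succeq0$ and $0\ne x\in\ker M$, then $\{f_x>0\}\subseteq\tilde S$ is connected.*

**Proof.** For $f\in\mathcal H_z$ put $q(f)=\int_Sa|\nabla f|^2-\sum_iy_iz_i^2$. Then $q(f)\ge z^\top Mz\ge0$ and $q(f_x)=0$.

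Let $K$ be a component of $\{f_x>0\}$ and put $f=f_x1_{K\cup\tau K}$. Both $f$ and $f_x-f$ are odd, Lipschitz and constant on each lifted disc. Since $q(f)+q(f_x-f)=q(f_x)$, we get $q(f)=0$. Hence $f$ minimizes $q$ and solves $\operatorname{div}(a\nabla f)=0$ on the connected complement of the lifted discs.

If there were a second component, $f$ would vanish on a nonempty open subset of this complement. Unique continuation and continuity would give $f=0$, a contradiction. ∎

## 4 Main results

The upper bound holds for all realizations, whether optimal or not.

**Theorem 5** *Let a connected graph $G$ be embedded in $\Sigma$ with $k$ odd faces. For any vectors $v_1,\dots,v_n$ there are $v_1',\dots,v_n'\in\mathbb R^{m(\Sigma,k)}$ with*

$$\|v_i'\|=\|v_i\|\quad(i\in N),\qquad\|v_i'-v_j'\|\ge\|v_i-v_j\|\quad(ij\in E).$$

*In particular, for all $s>0$ and $l>0$, problem (2) has an optimal solution of dimension at most $m(\Sigma,k)$.*

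**Theorem 6** *For every closed connected surface $\Sigma$ and every even $k\ge0$ there is a connected simple graph, embedded in $\Sigma$ with exactly $k$ odd faces, such that all optimal solutions of (2) for $s=\mathbf 1$, $l=\mathbf 1$ have dimension at least $m(\Sigma,k)$.*

**Remark 7** For the graphs of Theorem 6, complementarity shows that $\lambda_{\max}(L_c)$ has multiplicity at least $m(\Sigma,k)$ for every optimal $c$ in (1). Applied to unit vectors, Theorem 5 shows that the semidefinite relaxation of max-cut on $G$, with any nonnegative weights, has an optimal solution of rank at most $m(\Sigma,k)$.

Theorem 5 rests on a purely topological statement.

**Theorem 8** *Let $S$ arise from a closed connected surface of Euler genus $\gamma$ by removing $k$ open discs with disjoint closures. Suppose $S$ is neither the projective plane nor the torus. Let $\tilde S$ be a connected double cover that is nontrivial over each boundary circle. Let $\mathcal F$ be a finite-dimensional space of continuous odd functions on $\tilde S$ such that $\{f>0\}$ is connected for all $f\in\mathcal F\setminus\{0\}$. Then $\dim\mathcal F\le\gamma+k/2+1$.*

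**Example 9 (complete graphs)** For unit data the only optimal realization of $K_n$ is the regular simplex, of dimension $n-1$ [7, Example 14]. The graphs $K_2$ and $K_3$ embed in the sphere with $k=0$ and $k=2$. The graph $K_4$ quadrangulates the projective plane. The graph $K_5$ quadrangulates the torus, with faces $(i,i+1,i+3,i+2)$ for $i\in\mathbb Z_5$. This proves Theorem 6 in four cases, including both exceptional ones. The Klein bottle is not exceptional: for $k=0$ its bound is three.

## 5 Proof of Theorem 5

Write $m=m(\Sigma,k)$. If $G$ is bipartite, place the two classes on opposite rays as in [7, Theorem 13]. In the two exceptional cases attach a triangle at one node, inside a face. This creates exactly two odd faces, and $m(\Sigma,2)=m(\Sigma,0)$. So we may assume that the cover of Section 3 satisfies the hypotheses of Theorem 8. By perturbation and compactness we may also assume $v_i\ne0$ for all $i$.

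Let $X^0$ be the Gram matrix of the $v_i$, and put

$$\mathcal X=\{X\succeq0:\ X_{ii}=X^0_{ii}\text{ for }i\in N\}.$$

This set is compact and contains a positive definite matrix. Suppose $X$ minimizes $\langle\Lambda_a,X\rangle$ over $\mathcal X$. Semidefinite duality provides $M=\Lambda_a-\operatorname{Diag}(y)\succeq0$ with $MX=0$. By Lemma 4, Theorem 8 applies to $\{f_x:x\in\ker M\}$. Hence

$$\operatorname{rank}X\le\dim\ker M\le m.\tag{3}$$

For $e=ij$ let $A_e$ be the matrix of the form $(x_i+x_j)^2$. Fix $\eta>0$ and take the functions $a_e$ of Observation 3. For $w$ in the simplex $W=\{w\in\mathbb R_+^E:\sum_ew_e=1\}$ put $a(w)=\sum_ew_ea_e$. Then

$$\sum_ew_eA_e\preceq\Lambda_{a(w)}\preceq\sum_ew_eA_e+\eta I.\tag{4}$$

The continuous function

$$\Phi(X,w)=\langle\Lambda_{a(w)},X\rangle-\sum_ew_e\langle A_e,X^0\rangle$$

is affine in $X$. It is concave in $w$, because each $x^\top\Lambda_{a(w)}x$ is a minimum of linear functions of $w$. By the minimax theorem it has a saddle point $(X^*,w^*)$ on $\mathcal X\times W$. By (3), $X^*$ has rank at most $m$. For all $w\in W$,

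$$\Phi(X^*,w)\le\Phi(X^*,w^*)\le\Phi(X^0,w^*)\le\eta\operatorname{tr}X^0 .$$

Inserting the vertices of $W$ and using (4) gives $\langle A_e,X^*\rangle\le\langle A_e,X^0\rangle+\eta\operatorname{tr}X^0$ for all $e$.

As $\eta\to0$, a limit point of the $X^*$ is the Gram matrix of vectors $v_i'\in\mathbb R^m$ with $\|v_i'\|=\|v_i\|$ and $\|v_i'+v_j'\|\le\|v_i+v_j\|$ for $ij\in E$. The parallelogram law completes the proof. ∎

## 6 Proof of Theorem 6

We leave aside the four cases of Example 9. Then $r:=\gamma+k/2\ge2$ and $m(\Sigma,k)=r+1$. We construct a rigid stress on the sphere, transfer it to $\Sigma$, and finally pass to unit data.

Let $A$ be the subgraph of the square grid induced by $\{(a,j):a,j\ge0,\ a+j\le r-1\}$. Its *terminals* $t_1,\dots,t_r$ are the nodes with $a+j=r-1$, in their natural order. Draw $A$ in a disc so that it meets the boundary circle exactly in the terminals.

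Let $B$ be the dual graph, with one node per region of the disc and one edge $e^*$ across each edge $e$ of $A$. It is connected and loopless. The $r$ boundary arcs belong to distinct regions. Place the node $b_i$ of the region at the arc from $t_{i-1}$ to $t_i$ on that arc, reading indices modulo $r$.

Now glue two copies of the disc to form a sphere, with $A$ drawn in one and $B$ in the other. Add the equator as a cycle $b_1t_1b_2t_2\dots b_rt_r$. Declare the edges $b_it_i$ odd and all others even, and call this signed graph $H_r$. Its odd faces are the $2r$ faces along the equator. Each of them contains exactly one odd edge.

**Lemma 10** *$H_r$ has a rigid stress of nullity $r+1$.*

**Proof.** Orient the edges of $A$, and orient each $e^*$ by a quarter turn of $e$. For functions $x$ on $A$ and $y$ on $B$, write $dx(e)$ and $dy(e^*)$ for the differences along these edges.

Sum $dy(e^*)$ over the edges at a node of $A$, counting incoming edges positively and outgoing edges negatively. The sum telescopes. It is zero at nonterminals and, for the right sense of the quarter turn, it is $y(b_{i+1})-y(b_i)$ at $t_i$. Summation by parts gives

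$$Q:=\sum_e\big(dx(e)-dy(e^*)\big)^2=\sum_edx(e)^2+\sum_edy(e^*)^2+2\sum_{i=1}^rx(t_i)\big(y(b_i)-y(b_{i+1})\big).$$

So $Q$ is a positive semidefinite stress with $\mu_e=-\sigma_e$. Its kernel consists of the solutions of $dx(e)=dy(e^*)$, which are discrete analytic functions in the spirit of Duffin [6].

By Euler's formula there are $r+1$ more variables than equations. In a solution, $x$ is harmonic at all nonterminals and is therefore determined by its terminal values. It determines $y$ up to a constant. Thus the nullity is $r+1$. The kernel vectors $(\mathbf 1,0)$ and $(0,\mathbf 1)$ establish (c).

Let $Y$ be as in (b). We use harmonic continuation as in [5]. For a kernel vector, harmonicity at $(a,j-1)$ expresses $x(a,j)$ by lower rows of the grid, so the bottom row determines $x$. For $a\ge j\ge1$, induction shows that

$$x(a,j)=(-1)^j\big(x(a-j,0)+x(a+j,0)\big)+\sum_{|a'-a|<j}\xi_{a,j,a'}\,x(a',0)\tag{5}$$

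with fixed coefficients $\xi$. This relation applies to the rows and to the columns of $Y$.

Let $Y_{a,a'}$ denote the entry for the nodes $(a,0)$ and $(a',0)$. We prove $Y_{a,a'}=0$ by induction on $a'-a\ge0$, starting from the zero diagonal.

* If $a'-a=2j>0$, then by (5) and the induction hypothesis the diagonal entry at $(a+j,j)$ equals $2Y_{a,a'}$.
* If $a'-a=2j+1$, then the entry at the edge from $(a+j,j)$ to $(a+j+1,j)$ likewise equals $Y_{a,a'}$.

In both cases $Y_{a,a'}=0$. Hence $Y$ vanishes on $A\times A$.

The column of $t_i$ is now a kernel vector with $x=0$, so it is constant on $B$. It vanishes at $b_i$ and is therefore zero. By symmetry every column vanishes at all terminals, hence on all of $A$. The columns indexed by $B$ are thus constant on $B$, and the zero diagonal gives $Y=0$. ∎

**Lemma 11** *There is a signed graph $H$ of minimum degree at least two, embedded in $\Sigma$ with exactly $k$ odd faces, that has a rigid stress of nullity $r+1$.*

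**Proof.** If $\Sigma$ is nonorientable, give a half twist to the bands of the edges $b_it_i$ for $i=1,\dots,\gamma$. Each twist merges two distinct odd faces into an even one and lowers the Euler characteristic by one. The surface is nonorientable, because some cycle contains exactly one twisted edge. There remain $2r-2\gamma=k$ odd faces, and the stress is unchanged.

If $\Sigma$ is orientable, perform the following operation for each odd $i<\gamma$. Delete the three edges of the path $b_it_ib_{i+1}t_{i+1}$. Four odd faces merge into one open disc whose boundary has only even edges. The nodes

$$p_1=b_i,\qquad p_2=t_i,\qquad p_3=t_{i+1},\qquad p_4=b_{i+1}$$

occur on this boundary in cyclic order. Draw a new cycle $p_1p_2p_3p_4$ in the disc. Replace its interior by the toroidal quadrangulation of $K_5$ with one face removed, and call the fifth node $p_0$. This adds a handle.

Writing $z_j$ for the variable at $p_j$, add

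$$2(z_0+z_1-z_2+2z_3-2z_4)^2\tag{6}$$

to $Q$. Assign the mixed terms of (6), together with the terms of the three deleted edges, to the ten new edges. The deleted coefficients have absolute value one, so the signs of the new coefficients are those of (6).

Accordingly, declare a new edge even exactly if it joins $\{p_0,p_1,p_3\}$ to $\{p_2,p_4\}$. Then every $4$-cycle in the $K_5$ is even, and the cycle $p_1p_2p_3p_4$ consists of even edges. So all new faces are even, and in the end $2r-4\cdot\gamma/2=k$ odd faces remain.

The new form is positive semidefinite, and each old kernel vector extends uniquely to $p_0$. Adjacent nodes stay adjacent, so (b) is inherited. The extensions of $(\mathbf 1,0)$ and $(0,\mathbf 1)$ are both nonzero at $p_0$, so these two vectors still establish (c). ∎

**Proof of Theorem 6.** Take $H$ from Lemma 11 and $u_i,\theta_e,\beta_e$ from Section 2. Thicken $H$ to discs and bands. For large $T$ we define a simple graph $G_T$ on the union of their boundaries.

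The corners of the bands turn $\partial D_i$ into an even cycle $C_i$. Give its nodes alternating labels $\varepsilon(a)=\pm1$. Subdivide both free sides of the band $R_e$ into $n_e=T/\beta_e+O(1)$ edges. Choose the parity of $n_e$ so that

$$(-1)^{n_e}=\sigma_e\varepsilon(a)\varepsilon(b)$$

for the ends $a\in C_i$ and $b\in C_j$ of a side. This condition is the same for both sides.

The discs and bands are even faces of $G_T$, and the other faces have the parities of the faces of $H$. So $G_T$ is embedded in $\Sigma$ with $k$ odd faces. Let $n$ be its number of nodes.

*A feasible solution.* Put $\rho_e=1/\big(2\cos\frac{\theta_e}{2n_e}\big)$ and $\rho=\max_e\rho_e$. Place $a\in C_i$ at $\varepsilon(a)\rho u_i$. Divide the shortest spherical arc from $u_i$ to $\sigma_eu_j$ into $n_e$ equal parts. Place the $t$-th inner node of a side starting in $a$ at $\varepsilon(a)(-1)^t\rho_e$ times the $t$-th division point. For large $T$ all edges have length at least one. Since $\rho_e^2=\frac14+\frac{\theta_e^2}{16n_e^2}+O(T^{-4})$, the objective value is

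$$\frac n4+\frac1{8T}\sum_e\beta_e\theta_e^2+O(T^{-2}).\tag{7}$$

*A lower bound.* Give the edges on the sides the weight $\omega=1/2$ and the edges of the cycles $C_i$ the weight $\omega=1/4$. The weights at each node add up to one. By the parallelogram law every feasible solution satisfies

$$\sum_a\|v_a\|^2=\sum_{ab}\omega_{ab}\big(\|v_a\|^2+\|v_b\|^2\big)\ge\frac n4+\frac12\sum_{ab}\omega_{ab}\|v_a+v_b\|^2.\tag{8}$$

Let $v$ be optimal. By (7) and (8) there is $\eta=O(T^{-1/2})$ with $\|v_a+v_b\|\le\eta$ on all edges. In particular all $v_a$ have norm at least $1/2-\eta$, and the vectors $\varepsilon(a)v_a$ for $a\in C_i$ differ by $O(\eta)$. Let $u_i'$ be the direction of one of them.

Along a side $a=a_0,\dots,a_{n_e}=b$, the points $\varepsilon(a)(-1)^tv_{a_t}$ form a polygonal path from $\varepsilon(a)v_a$ to $\sigma_e\varepsilon(b)v_b$. Its segments have length at most $\eta$, and their midpoints have norm at least $1/2$. So the path avoids the open ball of radius $1/2-\eta$, and its length is at least $\theta_e(u')/2-O(\eta)$.

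By the Cauchy–Schwarz inequality, the two sides of $R_e$ together contribute at least $(\theta_e(u')^2-O(\eta))/(8n_e)$ to the last term of (8). Comparison with (7) gives

$$\sum_e\beta_e\theta_e(u')^2\le\sum_e\beta_e\theta_e^2+O(T^{-1/2}).$$

By compactness and Lemma 2, the Gram matrix of $u'$ converges to that of $u$ as $T\to\infty$, for any choice of optimal solutions. The limit has rank $r+1$. Hence for large $T$ every optimal solution has dimension at least $r+1$. ∎

## 7 Proof of Theorem 8

Put $m=\gamma+k/2+1$. Subsurfaces are compact and piecewise linear. A *sheet* is a connected subsurface $F$ of the interior of $\tilde S$ with $F\cap\tau F=\emptyset$. It has nonempty boundary and projects homeomorphically to $pF$. Its *rank* is $\operatorname{rk}F=1-\chi(F)\ge0$. A sheet is *full* if $\tilde S\setminus F$ is connected.

To *fill* a sheet $F$, add all components of $\tilde S\setminus F$ that do not contain $\tau F$. These are components of $\tilde S\setminus(F\cup\tau F)$ whose frontier lies in $F$. So none of them meets the $\tau$-image of any of them. In particular none contains a boundary circle of $\tilde S$, since these circles are $\tau$-invariant. The result is therefore a full sheet. Filling commutes with $\tau$ and preserves the relation $F\subseteq\operatorname{int}F'$.

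**Lemma 12** *Let $F$ and $F'$ be full sheets.*

(a) *$\operatorname{rk}F\le m-2$.*

(b) *If $F\subseteq\operatorname{int}F'$, then $\operatorname{rk}F\le\operatorname{rk}F'$. In case of equality, $F'$ arises from $F$ by adding boundary collars.*

(c) *If $\operatorname{rk}F\ge1$, no boundary circle of $pF$ bounds a disc in $S$.*

**Proof.** (a) Consider the components of the complement of $\operatorname{int}pF$ in the closed surface. Only discs have positive Euler characteristic. Each such disc contains one of the $k$ holes, since otherwise its lift adjacent to $F$ would contradict fullness. It contains an even number of holes, because the cover is trivial over its boundary. So there are at most $k/2$ discs, and $2-\gamma\le\chi(F)+k/2$.

(b) Each component of $F'\setminus\operatorname{int}F$ meets $\partial F$, because $F'$ is connected. It also meets $\partial F'$, because $F$ is full. Having at least two boundary circles, it has $\chi\le0$, with equality only for a collar.

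(c) A disc on the outside of $pF$ is excluded as in (a). If the disc contains $pF$, fullness forces $F$ to be one of its two lifts, so $\operatorname{rk}F=0$. ∎

Equip $\mathcal F$ with the maximum norm.

**Lemma 13** *After attaching an outer collar to $\partial S$, there are a centrally symmetric triangulation of the unit sphere of $\mathcal F$ and full sheets $F_\alpha$, indexed by its nonempty simplices, such that*

$$F_{-\alpha}=\tau F_\alpha,\qquad F_\alpha\subseteq\operatorname{int}F_{\alpha'}\quad\text{for }\alpha\subsetneq\alpha'.$$

**Proof.** For a unit vector $f$, the compact set $\{f\ge1/4\}$ lies in a compact connected subset of $\{f>0\}$. This subset also contains $\{f'\ge1/2\}$ for all $f'$ near $f$. By compactness of the sphere there is thus $\epsilon\in(0,1/2)$ such that, for every unit $f$, the set $\{f\ge1/2\}$ lies in a single component $K_f$ of $\{f\ge\epsilon\}$.

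Choose a symmetric triangulation whose simplices have diameter less than $\epsilon$. Let $K_\alpha$ be the union of the $K_f$ over the vertices $f$ of $\alpha$. Fix one vertex $f'$ of $\alpha$. All these $K_f$ contain the maximum points of $f'$, so $K_\alpha$ is connected. Moreover $f'>0$ on $K_\alpha$, so $K_\alpha\cap\tau K_\alpha=\emptyset$.

After attaching the collar, choose $\delta>0$ so that the open $\delta$-neighborhood of each $K_\alpha$ misses the boundary and its own $\tau$-image. In order of increasing dimension, and symmetrically, choose a sheet in this neighborhood whose interior contains $K_\alpha$ and the sheets of all proper faces of $\alpha$. Finally fill all sheets. ∎

Let $P$ be the poset of simplices and put $P_j=\{\alpha:\operatorname{rk}F_\alpha=j\}$. We write $|\cdot|$ for order complexes, so $|P|$ is the unit sphere of $\mathcal F$.

We will partition $P$ into symmetric parts whose order complexes admit odd continuous maps $\varphi_i$ to spheres $\mathbb S^{d_i-1}$. Every point of $|P|$ is a convex combination $\sum_i\lambda_iz_i$ of points of these complexes. Sending it to $(\lambda_i\varphi_i(z_i))_i$ defines an odd continuous map without zeros. The Borsuk–Ulam theorem then gives

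$$\dim\mathcal F\le\sum_id_i.\tag{9}$$

Let $\hat S$ be the universal cover of $S$. It is contractible, since $S$ is neither the sphere nor the projective plane. Let $\Gamma$ be its deck group and $\Gamma_0$ the subgroup of index two belonging to $\tilde S$.

Let $\hat P$ consist of the pairs $(\alpha,L)$, where $L$ is a component of the preimage of $F_\alpha$ in $\hat S$. Order these pairs by inclusion in both entries, and define $\hat P_j$ by the rank as before. The group acts by $g(\alpha,L)=(\pm\alpha,gL)$, with the plus sign exactly for $g\in\Gamma_0$. The stabilizer of $L$ lies in $\Gamma_0$. A lift of a chain is determined by the lift of its least element, so $|\hat P|/\Gamma_0=|P|$.

Call $\alpha$ *exceptional* if $pF_\alpha$ and the closure of its complement in $S$ are both annuli. Under our hypotheses this can happen only if $S$ is the Klein bottle.

**Lemma 14** *Let $j\ge1$, and let $\alpha\in P_j$ not be exceptional. If $(\alpha,L)$ and $g(\alpha,L)$ lie in the same component of $|\hat P_j|$, then $gL=L$. In particular, $\alpha$ and $-\alpha$ lie in different components of $|P_j|$.*

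**Proof.** Cut $S$ along $\partial(pF_\alpha)$. By Lemma 12(c), no piece is a disc, and the fundamental groups of the pieces inject into $\Gamma$. No piece is an annulus containing a boundary circle of $S$, because the cover is trivial over the cutting circles and nontrivial over the boundary circles.

The lifts of the cutting circles are disjoint lines in $\hat S$. Let $\mathcal T_\alpha=\mathcal T_{-\alpha}$ be their dual tree, with a vertex for each lifted piece and an edge for each line. The group $\Gamma$ acts on it with finitely many orbits. A vertex has degree two if its piece is an annulus or a Möbius band, and infinite degree otherwise.

By Lemma 12(b), the sheets of comparable elements of $P_j$ differ by collars. Their trees are therefore $\Gamma$-equivariantly isomorphic, with the lifts of the sheets corresponding by inclusion. Compose these isomorphisms along a path from $(\alpha,L)$ to $g(\alpha,L)$. This gives an automorphism $\psi$ of $\mathcal T_\alpha$ that commutes with $\Gamma$ and satisfies $\psi L=gL$.

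The displacement of $\psi$ is $\Gamma$-invariant and hence bounded. Consequently $\psi$ fixes every end of the tree. There are two cases.

* Some vertex has degree at least three. Since the tree has no leaves, this vertex is the median of three ends, so it is fixed. Every other vertex lies on a ray starting there, so $\psi$ is the identity.
* All degrees are two. Then the tree is a line and $\psi$ is a translation. As $\alpha$ is not exceptional, some piece is a Möbius band. Its core acts on the line as a reflection. A translation commuting with a reflection is the identity.

Thus $gL=L$. A path from $\alpha$ to $-\alpha$ in $|P_j|$ would lift, through the collar correspondences, to a path from $(\alpha,L)$ to $g(\alpha,L)$ with $g\notin\Gamma_0$. This is impossible. ∎

**Proof of Theorem 8.** Suppose first that $S$ is not an annulus and that no simplex is exceptional. Then $m\ge3$. By Lemma 14, each of $|P_2|,\dots,|P_{m-2}|$ has an odd map to $\mathbb S^0$. By Lemma 12(a) and (9), it suffices to find an odd map $|P_0\cup P_1|\to\mathbb S^2$. We use a coning construction modeled on that of Juan-Pineda and Leary [9].

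Sheets of rank one are annuli or Möbius bands. Let $C$ be a component of $|\hat P_1|$ and let $(\alpha,L)\in C$. By Lemma 14, the stabilizer of $C$ equals the infinite cyclic stabilizer of $L$. It preserves the line $\ell_C\subseteq L$ that covers a piecewise linear core curve of $F_\alpha$. Make this choice once in each orbit of components, and put $\ell_{gC}=g\ell_C$.

Let $Z$ arise from $\hat S$ by attaching, for every $C$, a cone over $\ell_C$. As $\hat S$ and the lines are contractible, $Z$ is a contractible two-dimensional cell complex with a $\Gamma$-action. All point stabilizers lie in $\Gamma_0$.

Map each component $C$ to the apex of its cone. Every other simplex of $|\hat P_0\cup\hat P_1|$ has a vertex in $\hat P_0$. The stabilizer of such a vertex is trivial, because its sheet is a disc. Since $Z$ is contractible, the map extends equivariantly over these simplices, one orbit at a time in order of dimension.

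Dividing by $\Gamma_0$ gives an equivariant map from $|P_0\cup P_1|$ to $Z/\Gamma_0$, a two-dimensional complex with a free involution. Such a complex maps equivariantly to $\mathbb S^2$, because $\mathbb S^2$ is simply connected. This settles the first case.

In the remaining cases there is a surjective homomorphism $\phi:\Gamma\to\mathbb Z$ with $\Gamma_0=\phi^{-1}(2\mathbb Z)$. For the annulus, take an isomorphism. If there is an exceptional simplex, then $\Gamma=\langle a,b\mid bab^{-1}=a^{-1}\rangle$, where $a\in\Gamma_0$ is the core of its sheet. Take $\phi(a)=0$ and $\phi(b)=1$.

Let $P'$ consist of those $\alpha$ for which the stabilizers of the lifts $L$ lie in $\ker\phi$. It contains $P_0$. It also contains all exceptional simplices, because their cores are conjugate to their inverses.

Let $\Gamma$ act on $\mathbb R$ by translations via $\phi$. Map the elements of $\hat P$ above $P'$ equivariantly to $\mathbb R$ and extend linearly. This induces an odd map $|P'|\to\mathbb R/2\mathbb Z=\mathbb S^1$.

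For the annulus, $P=P_0=P'$ by Lemma 12(a), so $\dim\mathcal F\le2=m$. For the Klein bottle, $P\setminus P'\subseteq P_1$ has an odd map to $\mathbb S^0$ by Lemma 14, so $\dim\mathcal F\le3=m$. ∎

## 8 Dimension bounds as multiplicity bounds

The case $k=0$ has a smooth counterpart. Its lower bound uses Colin de Verdière's method [2] of transferring stable eigenvalues from graphs to manifolds.

**Theorem 15** *Let $\tilde S$ be a closed connected orientable Riemannian surface of genus $h\ge2$ with a fixed-point-free isometric involution $\tau$. The maximum, over all smooth real $\tau$-invariant potentials $V$, of the multiplicity of the lowest eigenvalue of $-\Delta+V$ on odd functions is $h+2$.*

**Proof.** The quotient $S=\tilde S/\tau$ has Euler genus $h+1\ge3$. The argument of Lemma 4, applied to the quadratic form of the operator minus its lowest odd eigenvalue, shows that the eigenfunctions have connected positive sets. Theorem 8 gives the upper bound.

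For the lower bound take $H$ from Lemma 11 with $\Sigma=S$ and $k=0$. We may assume that its double cover is the given one. Indeed, if $S$ is nonorientable, all odd edges are twisted, so both covers are the orientation cover. If $S$ is orientable, its diffeomorphisms act transitively on the nonzero classes in $H^1(S;\mathbb Z_2)$.

Let $\mu^0$ be the coefficient vector of the rigid stress. For $\mu$ in a small compact neighborhood of $\mu^0$ write

$$x^\top M(\mu)x=\sum_{e=ij}|\mu_e|(x_i-\sigma_ex_j)^2+\sum_iy_ix_i^2 .$$

Given $\eta>0$, take the $a_e$ from Observation 3. Choose a smooth function $\zeta:S\to[0,1]$ that equals one on the discs and is supported so close to them that $\int_S\zeta|\nabla Ux|^2\le\eta^2\|x\|^2$. Fix smooth probability densities $\varrho_i$ supported in $D_i$. For odd $f\in H^1(\tilde S)$ put

$$a=\sum_e|\mu_e|a_e+\frac\zeta\eta,\qquad q(f)=\int_Sa|\nabla f|^2+\sum_iy_i\int_S\varrho_if^2 .$$

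Let $x_i=\int_{\tilde D_i}\varrho_if$ and $\delta^2=\sum_i\int_{D_i}|\nabla f|^2$. The Poincaré inequality gives $\|f-x_i\|_{H^1(\tilde D_i)}=O(\delta)$. Subtracting odd extensions of these differences shows that $f$ lies within $H^1$-distance $O(\delta)$ of $\mathcal H_x$. By Observation 3, for small $\eta$,

$$q(f)\ge x^\top M(\mu)x-C\delta\|x\|-C\delta^2+\frac{\delta^2}\eta\ge x^\top M(\mu)x-C'\eta\|x\|^2,$$

whereas $q(Ux)\le x^\top M(\mu)x+C'\eta\|x\|^2$. The constants do not depend on $\mu$ or $\eta$.

On the subspace $x=0$ we have $q(f)\ge\frac12\int_Sa|\nabla f|^2$ for small $\eta$, so $q$ is coercive there. Minimizing $q$ for given $x$ therefore defines a symmetric matrix $M_\eta(\mu)=M(\mu)+O(\eta)$, continuous in $\mu$. If this matrix is positive semidefinite, then so is $q$, with the same nullity.

For matrices near $M(\mu^0)$ let $\Psi$ denote the Schur complement onto $\ker M(\mu^0)$. The derivative of $\mu\mapsto\Psi(M(\mu))$ at $\mu^0$ restricts a perturbation to this kernel. It is surjective by Definition 1(b). So there is a continuous right inverse $Y\mapsto\mu(Y)$ on a small closed ball about $0$.

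For small $\eta$, the map $Y\mapsto Y-\Psi(M_\eta(\mu(Y)))$ sends this ball into itself. By Brouwer's theorem it has a fixed point. There the Schur complement vanishes, so $q$ is positive semidefinite of nullity $h+2$.

Finally, the substitution $f\mapsto\sqrt a\,f$ turns $q$ into the quadratic form of $-\Delta+V$ on odd functions, with

$$V=\frac{\Delta\sqrt a}{\sqrt a}+\frac1a\sum_iy_i\varrho_i .$$

Its lowest odd eigenvalue is $0$ and has multiplicity $h+2$. ∎
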